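# Uniqueness of Bivariate Exponential Sums from Few Generically Shifted Lines

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bivariate exponential sum is determined among all sums of order at most $M$ by its restrictions to any $M+1$ pairwise non-parallel lines, and $M$ equiangular lines through the origin do not suffice. In this paper, we show that far fewer lines are needed once they are moved away from the origin. For arbitrarily prescribed, pairwise non-parallel directions and for almost every choice of offsets, $O(M^{1/3})$ lines distinguish all exponential sums of order at most $M$. The frequencies are arbitrary real vectors and the coefficients are complex, so that cancellations are allowed. We also show that, for suitable directions, the order $M^{1/3}$ cannot be reduced by any choice of offsets.

*Key words and phrases:* Bivariate exponential sums, frequency projections, sampling along lines, Prony's method, discrete tomography

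*2020 AMS Mathematics Subject Classification* — 94A20, 65T40, 52C10

## 1 Introduction

A signal with only a few active frequencies can be identified from a small amount of data. In one variable, this is achieved by Prony's method and its relatives, such as ESPRIT [15]. In two variables, the signal is an exponential sum

$$f(\mathbf x)=\sum_{p=1}^M c_p e^{i\mathbf y_p\cdot\mathbf x}\qquad\text{for }\mathbf x\in\mathbb R^2, \tag{1}$$

of *order* $M$, with distinct frequency vectors $\mathbf y_p\in\mathbb R^2$ and non-zero coefficients $c_p\in\mathbb C$.

The methods in [12, 13] sample $f$ along lines and solve a univariate problem on each of them. This raises the question of how many lines, fixed in advance, determine every sum of the form (1). Extending a classical result of Rényi [14] and Heppes [8], Diederichs and Iske [5] proved that any $M+1$ pairwise non-parallel lines suffice. Their example for the sharpness of this bound uses lines through the origin, and they asked whether the bound remains sharp for more general sets of lines.

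We show that, for every choice of pairwise non-parallel directions and almost every choice of offsets, $O(M^{1/3})$ lines suffice. As a bound valid for all directions, this is optimal up to a constant factor. Our results concern uniqueness only, and we make no claims about algorithms or stability.

The paper is organized as follows. In Section 2, we state the main theorem, prove its sharpness and compare it with earlier work. In Section 3, we reduce it to a statement about families of exponential sums that depend analytically on the offsets. Section 4 provides the counting results for such families, and Section 5 completes the proof. In Section 6, we draw the consequences for sampling.

Throughout, vectors in the plane and offset vectors are set in bold, $|X|$ is the cardinality of $X$, and $\mathbb C^*=\mathbb C\setminus\{0\}$. The terms *null set* and *almost every* refer to Lebesgue measure.

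## 2 Projection of Frequency Vectors onto Shifted Lines

Let $\mathbf v_1,\dots,\mathbf v_L\in\mathbb R^2$ be pairwise linearly independent unit vectors, and let $\boldsymbol\eta_j\perp\mathbf v_j$ be unit normals. An *offset vector* $\mathbf b=(b_1,\dots,b_L)\in\mathbb R^L$ defines the lines

$$\ell_j=\{\lambda\mathbf v_j+b_j\boldsymbol\eta_j:\lambda\in\mathbb R\}\qquad\text{for }j=1,\dots,L.$$

As in [5], we identify (1) with a *weight function*, i.e., a finitely supported function $w:\mathbb R^2\to\mathbb C$, by letting $w(\mathbf y_p)=c_p$ and $w=0$ elsewhere. The restriction of $f$ to $\ell_j$ is a univariate exponential sum in $\lambda$. Its coefficient at the frequency $x$ is the *projection*

$$w_{\mathbf v_j,b_j}(x)=\sum_{\mathbf y:\ \mathbf v_j\cdot\mathbf y=x}w(\mathbf y)\,e^{ib_j\boldsymbol\eta_j\cdot\mathbf y}. \tag{2}$$

In particular, $f$ vanishes on $\ell_j$ if and only if $w_{\mathbf v_j,b_j}\equiv0$. Our starting point is [5, Theorem 2.3].

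**Theorem 2.1** (DIEDERICHS & ISKE, 2016). *If $L\ge M+1$, then for every $\mathbf b\in\mathbb R^L$, any two weight functions with support size at most $M$ and equal projections (2), for $j=1,\dots,L$, coincide.*

For $\mathbf b=\mathbf 0$ and $M$ equiangular directions, the two classes of alternate vertices of a suitable regular $2M$-gon have equal projections [14]. Thus, any improvement that covers all directions has to exclude some offsets. Our main result shows that it is enough to exclude a null set.

**Theorem 2.2.** *There is an absolute constant $C$ with the following property. Let $M,L\in\mathbb N$ satisfy*

$$L\ge C\,M^{1/3}\qquad\text{or}\qquad L(L-1)>24M, \tag{3}$$

*and let $\mathbf v_1,\dots,\mathbf v_L$ be any pairwise linearly independent unit vectors. Then there is a null set $\mathcal N\subset\mathbb R^L$, depending only on $M$ and the vectors $\mathbf v_j,\boldsymbol\eta_j$, such that for every $\mathbf b\notin\mathcal N$, any two weight functions with support size at most $M$ and equal projections (2), for $j=1,\dots,L$, coincide.*

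Note that one offset vector serves all weight functions simultaneously. Our proof gives a very large constant $C$, which is why we include the second, explicit condition in (3). It shows that, for every $M\ge26$ and all directions, $M$ lines suffice outside a null set of offsets. In this sense, the question in [5] has a negative answer.

The exponent $1/3$ is optimal. To see this, we combine the product construction behind [5, Lemma 2.2] with short lattice directions, as they are used in [2].

**Proposition 2.3.** *Let $L\le\frac12M^{1/3}$. Then there are pairwise linearly independent unit vectors $\mathbf v_1,\dots,\mathbf v_L$ such that, for every $\mathbf b\in\mathbb R^L$, two different weight functions with support size at most $M$ have equal projections (2). Their supports can be chosen in any given disc around the origin.*

*Proof.* Let $R=\lceil\sqrt{3L}\rceil\le3\sqrt L$. The set $\{1,\dots,R\}^2$ contains at least $R^2(1-\sum_{d\ge2}d^{-2})\ge R^2/3\ge L$ vectors with coprime entries. We pick $L$ of them, $\mathbf a_1,\dots,\mathbf a_L$, and let $\boldsymbol\eta_j=\mathbf a_j/\|\mathbf a_j\|_2$. For any $\kappa>0$, the non-zero exponential sum

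$$f(\mathbf x)=\prod_{j=1}^L\Big(e^{i\kappa(\mathbf a_j\cdot\mathbf x-b_j\|\mathbf a_j\|_2)}-1\Big)$$

vanishes on all lines $\ell_j$. Its frequencies lie in $\kappa\{0,\dots,LR\}^2$, so its order is at most $(LR+1)^2\le16L^3\le2M$. Splitting its terms into two groups gives $f=f_1-f_2$, where $f_1\ne f_2$ have order at most $M$ and agree on all $\ell_j$. Finally, $\kappa$ may be taken arbitrarily small. $\square$

Let us compare Theorem 2.2 with two other ways of reducing the bound $M+1$, both for $\mathbf b=\mathbf 0$.

The first is to restrict the directions. Matoušek, Přívětivý and Škovroň [10] showed that almost every list of $O(\log M\log\log M)$ directions determines all sets of $M$ points. Lester and Sørensen [9] obtain explicit bounds of this order for multisets in any fixed dimension. These bounds are much smaller than (3), but they do not apply to prescribed directions, such as equiangular or rational ones.

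The second is to restrict the frequencies. Alpers [1, Corollary 5.2] proved that a non-zero weight function on $\mathbb Z^2$ with vanishing line sums in $L$ distinct directions has support size at least $\frac29L^2-O(L\log L)$. Hence any $O(\sqrt M)$ directions suffice for lattice frequencies. Lattice examples of size $O(L^{3+\delta})$, for any $\delta>0$, are given in [2].

Theorem 2.2 restricts neither the directions nor the frequencies, and it has the optimal exponent. It makes no assertion about the particular offset $\mathbf b=\mathbf 0$.

Our proof uses several known techniques. These are degeneration to leading terms, as in the theory of Gröbner bases [7, Chapter 15], dimension counts for spaces of partial derivatives (cf. [1, 11]), and random splittings of the set of directions (cf. [10]). The growth process in Section 5 is a variant of two-neighbour bootstrap percolation (cf. [4]).

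## 3 Analytic Families of Exponential Sums

We first show that a failure of uniqueness on a non-null set of offsets produces a family of exponential sums which follow the lines as the offsets vary.

**Lemma 3.1.** *Suppose that the conclusion of Theorem 2.2 fails. Then there are an integer $1\le n\le2M$, partitions $P_1,\dots,P_L$ of $\{1,\dots,n\}$, an open ball $\Omega\subset\mathbb R^L$ and real-analytic maps $\mathbf y_p:\Omega\to\mathbb R^2$, $c_p:\Omega\to\mathbb C^*$, for $p=1,\dots,n$, with the following properties at every $\mathbf b\in\Omega$. The vectors $\mathbf y_p$ are pairwise distinct, we have $\mathbf v_j\cdot\mathbf y_p=\mathbf v_j\cdot\mathbf y_q$ if and only if $p,q$ lie in the same part of $P_j$, and*

$$\sum_{p\in F}c_p\,e^{ib_j\boldsymbol\eta_j\cdot\mathbf y_p}=0\qquad\text{for all }F\in P_j,\ j=1,\dots,L. \tag{4}$$

*Proof.* By taking differences, we find, for a non-null set of offsets, a non-zero weight function with support size at most $2M$ and vanishing projections. There are only finitely many choices of $n$ and $P_1,\dots,P_L$. For one of them, the set of all tuples $((\mathbf y_p),(c_p),\mathbf b)$ with the stated properties therefore has a non-null image under the projection to $\mathbf b$.

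This set is defined by finitely many real-analytic equations and strict inequalities. Hence it is a countable union of real-analytic submanifolds [3, Section 2]. By Sard's theorem, the projection is a submersion at some point of one of these manifolds. A local analytic section gives the required maps. $\square$

We fix such a family. The indices $1,\dots,n$ are called *points*, and the parts of $P_j$ are called *blocks of colour $j$*. Every point lies in exactly one block of each colour. Every block has at least two points, by (4). Two distinct points lie in at most one common block, since the $\mathbf v_j$ are pairwise linearly independent. We write $\partial_j=\partial/\partial b_j$.

Second derivatives already give a quadratic lower bound for $n$.

**Lemma 3.2.** *Every family as in Lemma 3.1 satisfies $L(L-1)\le12n$.*

*Proof.* Let $f(\mathbf b,\mathbf x)=\sum_pc_p(\mathbf b)e^{i\mathbf y_p(\mathbf b)\cdot\mathbf x}$. In the coordinates $\lambda=\mathbf v_j\cdot\mathbf x$ and $s=\boldsymbol\eta_j\cdot\mathbf x-b_j$ we have

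$$f=s^{m_j}h_j(\mathbf b,\lambda)+O(s^{m_j+1}),\qquad\text{where }m_j\ge1\text{ and }h_j\not\equiv0.$$

For $k\ne j$, the line $\ell_k$ meets $\ell_j$ at a parameter $\lambda_{jk}$. This is a linear function of $b_j$ and $b_k$ alone, with $\partial_k\lambda_{jk}\neq0$. Since $f/s^{m_j}$ extends continuously and vanishes on $\ell_k$, we have

$$h_j=(\lambda-\lambda_{jk})^{m_{jk}}h_{jk}(\mathbf b)+O\big((\lambda-\lambda_{jk})^{m_{jk}+1}\big),\qquad\text{where }m_{jk}\ge1\text{ and }h_{jk}\not\equiv0.$$

Fix $\mathbf b\in\Omega$ at which none of the analytic functions $h_{jk}$ vanishes. Suppose that $\sum_{j<k}a_{jk}\partial_j\partial_kf(\mathbf b,\cdot)=0$, and let $a_{kj}=a_{jk}$. Only $\partial_j$ lowers the order of vanishing along $\ell_j$, so the coefficient of $s^{m_j-1}$ gives $\sum_{k\ne j}a_{jk}\partial_kh_j(\mathbf b,\cdot)=0$. In this sum, only $\partial_k$ lowers the order at $\lambda_{jk}$, and so $a_{jk}=0$.

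Thus the $\binom L2$ functions $\partial_j\partial_kf(\mathbf b,\cdot)$, $j<k$, are linearly independent. They lie in the span of the $6n$ functions $\mathbf x^\alpha e^{i\mathbf y_p\cdot\mathbf x}$ with $|\alpha|\le2$. $\square$

The main work is to replace this quadratic bound by a cubic one.

**Theorem 3.3.** *There are absolute constants $\varepsilon>0$ and $L_0$ such that every family as in Lemma 3.1 with $L\ge L_0$ satisfies $n>\varepsilon L^3$.*

Since $n\le2M$, Theorem 2.2 follows from Lemmas 3.1 and 3.2 and Theorem 3.3, with $C=\max\{L_0,(2/\varepsilon)^{1/3}\}$.

The proof of Theorem 3.3 is short if the frequencies $\mathbf y_p$ do not depend on $\mathbf b$, see Lemma 4.2(a). The remaining arguments are needed because the frequencies may move with the lines.

## 4 Counting Blocks

After shrinking $\Omega$, we may assume that, for every set $Y$ of points, the map $\mathbf b\mapsto(\mathbf y_p(\mathbf b))_{p\in Y}$ has constant rank on $\Omega$. We denote this rank by $\operatorname{rk}(Y)$. We fix $\mathbf b^*\in\Omega$ and let $\mathbf y_p^*=\mathbf y_p(\mathbf b^*)$.

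By the Szemerédi–Trotter theorem [16], $t$ points and $u$ lines in $\mathbb R^2$ have $O((tu)^{2/3}+t+u)$ incidences. Each block spans a straight line through its vectors $\mathbf y_p^*$, and distinct blocks span distinct lines. If there are at least $Lt/2$ incidences and $L$ is large, then the term $t$ can be absorbed. Hence there is an absolute constant $\gamma\in(0,1)$ with the following property: whenever each point of a set $Y$ lies in at least $L/2$ blocks of a collection $\mathcal G$, we have

$$|\mathcal G|\ge\gamma\,\varphi(|Y|),\qquad\text{where }\varphi(t)=L\min\{t,\sqrt{Lt}\}. \tag{5}$$

In this section and the next, we assume for a contradiction that

$$n\le\varepsilon L^3,\qquad\text{where }\varepsilon=(\gamma/20)^2, \tag{6}$$

and that $L$ exceeds a sufficiently large absolute constant.

We begin with the effect of one generic offset on sums with fixed frequencies. Choose $\boldsymbol\xi\in\mathbb R^2$ such that the numbers $\boldsymbol\xi\cdot\mathbf y_p^*$ are distinct. The *leading point* of a non-zero vector $a\in\mathbb C^Y$ is the point $p$ of its support with the largest value $\boldsymbol\xi\cdot\mathbf y_p^*$. For a subspace $V\subset\mathbb C^Y$, let $\operatorname{in}(V)$ be the set of leading points of its non-zero elements. By Gaussian elimination, $|\operatorname{in}(V)|=\dim V$. Moreover, $V'\subset V$ implies $\operatorname{in}(V')\subset\operatorname{in}(V)$. For a colour $j$ and $\beta\in\mathbb R$, we let

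$$V[j,\beta]=\Big\{a\in V:\ \sum_{p\in F}a_pe^{i\beta\boldsymbol\eta_j\cdot\mathbf y_p^*}=0\text{ for all blocks }F\subset Y\text{ of colour }j\Big\}.$$

**Lemma 4.1.** *For all $\beta$ outside a discrete set, $\dim V-\dim V[j,\beta]$ is at least the number of blocks $F\subset Y$ of colour $j$ that meet $\operatorname{in}(V)$.*

*Proof.* Let $F_1,\dots,F_r$ be these blocks. Choose $p_k\in F_k\cap\operatorname{in}(V)$ and $a^{(k)}\in V$ with leading point $p_k$ and $a^{(k)}_{p_k}=1$. It suffices to show that the entire function

$$\beta\mapsto\det\Big(\sum_{p\in F_l}a^{(k)}_pe^{i\beta\boldsymbol\eta_j\cdot\mathbf y_p^*}\Big)_{l,k=1}^r$$

is not identically zero. For $\beta=-i\tau\,(\boldsymbol\xi\cdot\boldsymbol\eta_j)$, with $\tau\in\mathbb R$, we have

$$e^{i\beta\boldsymbol\eta_j\cdot\mathbf y_p^*}=e^{\tau\boldsymbol\xi\cdot\mathbf y_p^*}\,e^{-\tau(\boldsymbol\xi\cdot\mathbf v_j)(\mathbf v_j\cdot\mathbf y_p^*)}.$$

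The last factor is constant on $F_l$, and we remove it from row $l$. We also divide column $k$ by $e^{\tau\boldsymbol\xi\cdot\mathbf y^*_{p_k}}$. The entries become $\sum_{p\in F_l}a_p^{(k)}e^{\tau\boldsymbol\xi\cdot(\mathbf y_p^*-\mathbf y_{p_k}^*)}$, and this matrix tends to the identity as $\tau\to\infty$. $\square$

Lemma 4.1 applies to every set of small rank, since its frequencies can be held fixed while most offsets remain free.

**Lemma 4.2.** *Let $Y$ be a non-empty set of points with $\operatorname{rk}(Y)\le L/8$.*

*(a) Some point of $Y$ lies in fewer than $7L/8$ blocks contained in $Y$.*

*(b) There is a set $J$ of at least $7L/8$ colours such that $Y$ contains at most $L^{1/3}|Y|$ blocks with colour in $J$.*

*Proof.* The set $\{\mathbf b\in\Omega:\mathbf y_p(\mathbf b)=\mathbf y_p^*\text{ for all }p\in Y\}$ is a manifold of dimension $L-\operatorname{rk}(Y)$. Hence there is a set $J$ of at least $7L/8$ colours such that the projection of this manifold to $\mathbb R^J$ contains an open box $\prod_{j\in J}I_j$.

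For a non-empty $Y_0\subset Y$, consider the following elimination. We start with $V=\mathbb C^{Y_0}$. In each step, we pick an unused colour $j\in J$ and a value $\beta_j\in I_j$ for which Lemma 4.1 holds (with $Y_0$ in place of $Y$), and we replace $V$ by $V[j,\beta_j]$.

The space $V$ never becomes zero. Indeed, the values $\beta_j$ chosen so far are coordinates of some $\mathbf b$ on the manifold, and then $(c_p(\mathbf b))_{p\in Y_0}\in V$ by (4).

(a) Suppose the contrary. We run the elimination with $Y_0=Y$ and write $D=\dim V$. As long as at most $L/4$ colours have been used, each point of $\operatorname{in}(V)$ lies in at least $7L/8-L/8-L/4=L/2$ blocks contained in $Y$ whose colour is in $J$ and unused. By (5) and Lemma 4.1, we can pick the next colour so that $D$ decreases by at least $\gamma\min\{D,\sqrt{LD}\}$.

While $D\ge L$, each step decreases $\sqrt D$ by at least $\gamma\sqrt L/2$. By (6), there are at most $L/10$ such steps. Afterwards, each step multiplies $D$ by at most $1-\gamma$. Thus we reach $D=0$ within $L/10+\gamma^{-1}\ln L+1<L/4$ steps, a contradiction.

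(b) In this part, we only consider blocks with colour in $J$. Let $T=\lfloor L^{1/3}\rfloor$, and suppose that $Y$ contains more than $T|Y|$ blocks. Let $Y_0\subset Y$ be inclusion-minimal among the sets containing more than $T|Y_0|$ blocks. Then every subset $Y'\subset Y_0$ meets at least $T|Y'|$ of the blocks contained in $Y_0$. By Hall's marriage theorem, we can assign to each point of $Y_0$ a set of $T$ such blocks through it, so that no block is assigned twice.

Let $m=\lceil3\log_2L\rceil$, and distribute the colours of $J$ independently and uniformly into $m$ classes. The blocks assigned to one point have distinct colours, and $nm(1-1/m)^T<1$. So there is an outcome in which every point has an assigned block in every class.

We run the elimination class by class. Let $V$ and $V'$ be the spaces before and after one class. All intermediate spaces contain $V'$, so their sets of leading points contain $\operatorname{in}(V')$. By Lemma 4.1, $\dim V-\dim V'$ is at least the number of blocks of this class that are contained in $Y_0$ and meet $\operatorname{in}(V')$. By the assignment, this number is at least $|\operatorname{in}(V')|=\dim V'$. Hence each class at least halves the dimension, and $|Y_0|\ge2^m\ge L^3$, in contradiction to (6). $\square$

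Next we show that there are few small blocks. No assumption on the rank is needed here.

**Lemma 4.3.** *Let $m\ge2$ be an integer, and let $L$ be sufficiently large in terms of $m$. Then, for every integer $\mu\ge2$, each set $Y$ of points contains at most $T|Y|$ blocks of size at most $\mu$, where*

$$T=2m\,(2\mu)^{m+2}L^{3/m}.$$

*Proof.* Let $Y$ be an inclusion-minimal counterexample, and let $\mathcal F$ be the set of blocks of size at most $\mu$ contained in $Y$. By minimality, each point of $Y$ lies in more than $T$ blocks of $\mathcal F$. We split the colours into classes $J_1,\dots,J_m$ such that each point of $Y$ lies in at least $T/(2m)$ blocks of $\mathcal F$ from each class. A random splitting achieves this, since by Chernoff's bound it fails with probability at most $nm\,e^{-T/(8m)}<1$.

We will construct too many linearly independent derivatives of our family. Let $\mathbb K$ be the quotient field of the ring of complex-valued real-analytic functions on $\Omega$. Let $\mathcal P_r$ be the $\mathbb K$-space of all tuples $g=(g_p)_{p\in Y}$ of polynomials $g_p\in\mathbb K[x_1,x_2]$ of degree less than $r$, so that $\dim\mathcal P_r\le r^2|Y|$. Differentiation of $g_pe^{i\mathbf y_p\cdot\mathbf x}$ with respect to $b_k$ corresponds to the map

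$$\nabla_k:\mathcal P_r\to\mathcal P_{r+1},\qquad(\nabla_kg)_p=\partial_kg_p+i(\partial_k\mathbf y_p\cdot\mathbf x)\,g_p.$$

For $F\in\mathcal F$ of colour $j$, we define

$$H_F[g]=\sum_{p\in F}g_p\big(\lambda\mathbf v_j+(b_j+s)\boldsymbol\eta_j\big)\,e^{i(b_j+s)\boldsymbol\eta_j\cdot\mathbf y_p}.$$

We regard this as a power series in $s$ with coefficients in $\mathbb K[\lambda]$. It depends $\mathbb K$-linearly on $g$. Let $\operatorname{ord}_j(g)$ be the smallest order in $s$ among the series $H_F[g]$, for $F\in\mathcal F$ of colour $j$, with the value $\infty$ if there is no non-zero one. Let $R_j(g)$ be the tuple of their constant terms. Since $\omega_F=\mathbf v_j\cdot\mathbf y_p$ does not depend on $p\in F$, the chain rule gives

$$H_F[\nabla_kg]=\big(\partial_k+i\lambda\,(\partial_k\omega_F)-\delta_{jk}\partial_s\big)H_F[g]. \tag{7}$$

We use three facts.

1. For $k\ne j$, we have $\operatorname{ord}_j(\nabla_kg)\ge\operatorname{ord}_j(g)$.
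2. If $\operatorname{ord}_j(g)\ge\nu$, then $R_j(\nabla_j^\nu g)$ is $(-1)^\nu\nu!$ times the tuple of coefficients of $s^\nu$ in the series $H_F[g]$.
3. If $g\in\mathcal P_r$ and $\operatorname{ord}_j(g)\ge\mu r$, then $g_p=0$ for every $p$ in a block of $\mathcal F$ of colour $j$.

The first two follow from (7). For the third, note that $H_F[g]$ is annihilated by the monic operator $\prod_{p\in F}(\partial_s-i\boldsymbol\eta_j\cdot\mathbf y_p)^r$, whose order is at most $\mu r$. So $H_F[g]=0$ if its first $\mu r$ coefficients vanish. The exponents $\boldsymbol\eta_j\cdot\mathbf y_p$, for $p\in F$, are distinct, and exponentials with distinct exponents are linearly independent over the polynomials. This gives $g_p=0$ for $p\in F$.

Now let $r_t=(2\mu)^t$, and let $W_0\subset\mathcal P_1$ be spanned by $(c_p)_{p\in Y}$. For $t=1,\dots,m$, we define

$$W_{t,j}=\operatorname{span}_{\mathbb K}\{\nabla_j^\nu g:\ g\in W_{t-1},\ 0\le\nu<\mu r_{t-1}\},\qquad W_t=\sum_{j\in J_t}W_{t,j}\subset\mathcal P_{r_t}.$$

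By (4), all $R_k$ vanish on $W_0$. By fact 1, $R_k$ vanishes on $W_{t,j}$ whenever $k\notin J_1\cup\dots\cup J_{t-1}\cup\{j\}$. Therefore, the map $(R_j)_{j\in J_t}$ sends $W_t$ onto the direct sum of the spaces $R_j(W_{t,j})$, and so

$$\dim W_t\ge\sum_{j\in J_t}\dim R_j(W_{t,j}). \tag{8}$$

Let $\rho_j$ be the rank, on $W_{t-1}$, of the restriction to those points that lie in a block of $\mathcal F$ of colour $j$. Consider the decreasing subspaces $\{g\in W_{t-1}:\operatorname{ord}_j(g)\ge\nu\}$, for $\nu=0,\dots,\mu r_{t-1}$. By fact 3, the last one has codimension at least $\rho_j$. So one of the successive quotients has dimension at least $\rho_j/(\mu r_{t-1})$. By fact 2, this quotient embeds into $R_j(W_{t,j})$, whence

$$\dim R_j(W_{t,j})\ge\rho_j/r_m. \tag{9}$$

Among the coefficients of the polynomials $g_p$, regarded as linear functionals, we can select $\dim W_{t-1}$ that are independent on $W_{t-1}$. Each belongs to a point, and this point is covered by at least $T/(2m)$ colours of $J_t$. Hence $\sum_{j\in J_t}\rho_j\ge\frac T{2m}\dim W_{t-1}$. Together with (8) and (9), this yields

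$$\dim W_t\ge\frac{T}{2m\,r_m}\dim W_{t-1}=(2\mu)^2L^{3/m}\dim W_{t-1}.$$

Thus $\dim W_m\ge r_m^2L^3>r_m^2|Y|\ge\dim\mathcal P_{r_m}$, a contradiction. $\square$

## 5 Proof of the Cubic Bound

We now fix the frequencies of more and more points, and we show that the number of points affected grows too fast to be compatible with (6).

We first pass to a suitable subset. Let $t\ge0$ be the largest integer for which there is a non-empty set $A$ of points with $|A|\le n-tL^2$, such that every point of $A$ lies in at least $L-t$ blocks contained in $A$. The value $t=0$ is admissible, and (6) gives $t\le L/8$.

We fix such a set $A$. For the rest of this section, *point* means a point of $A$ and *block* means a block contained in $A$. Every point then lies in at least $7L/8$ blocks. In particular, $|A|>7L/8$, and Lemma 4.2(a) gives $\operatorname{rk}(A)>L/8$.

Taking differentials at $\mathbf b^*$, we define

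$$U_p=\{d(\mathbf v\cdot\mathbf y_p):\mathbf v\in\mathbb R^2\}\subset(\mathbb R^L)^*,\qquad u_F=d(\mathbf v_j\cdot\mathbf y_p),$$

where $F$ is a block of colour $j$ and $p\in F$ is arbitrary. Then $\dim U_p\le2$ and $\operatorname{rk}(Y)=\dim\sum_{p\in Y}U_p$. Moreover, $U_p$ is spanned by $u_F$ and $u_{F'}$ for any two distinct blocks $F,F'$ through $p$.

For a subspace $S\subset(\mathbb R^L)^*$, we call a block $F$ *$S$-fixed* if $u_F\in S$, and *$S$-free* otherwise. We let $N(S)$ be the union of all $S$-fixed blocks, and

$$B(S)=\{p\in A:U_p\subset S\}.$$

The following two properties are immediate.

- **(P1)** Every block that meets $B(S)$ is $S$-fixed.
- **(P2)** A point outside $B(S)$ lies in at most one $S$-fixed block.

**Lemma 5.1.** *If $\dim S\le L/8$, then $|B(S)|<L^2$.*

*Proof.* Since $\operatorname{rk}(B(S))\le L/8<\operatorname{rk}(A)$, the set $A\setminus B(S)$ is non-empty. By (P1) and (P2), each of its points lies in at least $L-t-1$ blocks contained in $A\setminus B(S)$. So $|B(S)|\ge L^2$ would contradict the maximality of $t$. $\square$

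**Lemma 5.2.** *Let $\dim S'\le L/8$.*

*(a) We have $|N(S')|\ge\frac\gamma2\varphi(|B(S')|)$.*

*(b) Let $S\subset S'$, and let $Q_1,\dots,Q_r\subset B(S')\setminus B(S)$ be such that no $S$-free block meets two of them. Then*

$$|N(S')|-|N(S)|\ge\frac\gamma2\sum_{k=1}^r\varphi(|Q_k|).$$

*Proof.* We start with (b). Let $Y=B(S')\setminus B(S)$, which we may assume to be non-empty. Let $J$ be the set of colours from Lemma 4.2(b), and let $\mathcal G$ be the set of $S$-free blocks with colour in $J$ that meet $Y$. By (P2), each point of $Y$ lies in at least $7L/8-1-L/8\ge L/2$ blocks of $\mathcal G$. We apply (5) to each $Q_k$ and to $Y$. Since $|Y|<L^2$ by Lemma 5.1, we obtain

$$|\mathcal G|\ge\gamma\sum_{k=1}^r\varphi(|Q_k|)\qquad\text{and}\qquad|\mathcal G|\ge\gamma\varphi(|Y|)\ge\gamma\sqrt L\,|Y|.$$

By Lemma 4.2(b), at most $L^{1/3}|Y|\le|\mathcal G|/2$ blocks of $\mathcal G$ are contained in $Y$. Every other block $F\in\mathcal G$ contains a point $q\notin Y$. As $F$ is $S$-free, (P1) gives $q\notin B(S)$, and so $q\notin B(S')$. By (P1) and (P2), $F$ is the unique $S'$-fixed block through $q$. Hence $q\in N(S')\setminus N(S)$, and different blocks $F$ give different points $q$. This proves (b).

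For (a), we use the same argument with $Y=B(S')$, where $\mathcal G$ now consists of all blocks with colour in $J$ that meet $Y$. $\square$

*Proof of Theorem 3.3.* We derive a contradiction from (6) in three steps.

*Step 1: most points lie in many large blocks.* We call a point *$\mu$-rich* if it lies in at least $L/2$ blocks of size greater than $\mu$. Any other point lies in at least $3L/8$ blocks of size at most $\mu$. By Lemma 4.3, applied to $A$, the number of points that are not $\mu$-rich is at most

$$\frac{8\mu T}{3L}\,|A|\le3m\,(2\mu)^{m+3}L^{3/m-1}|A|.$$

We use this bound twice. For $m=6$ and $\mu_1=\lceil L^{1/20}\rceil$, it is $O(L^{-1/20})|A|$, so at least half of all points are $\mu_1$-rich. For $m=300$ and $\mu_0=\lceil\ln^2L\rceil$, it shows that at most $L^{2+1/50}$ points are not $\mu_0$-rich.

*Step 2: a starting space.* Choose $\lfloor L/32\rfloor$ points that are $\mu_1$-rich, and let $S_0$ be the sum of their spaces $U_p$. Then $\dim S_0\le L/16$. Each chosen point lies in at least $L/4$ blocks of size greater than $\mu_1$ that contain no other chosen point. So there are at least $L^2/200$ blocks of size greater than $\mu_1$ that are $S_0$-fixed. Counting their incidences with (P2), we obtain

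$$L^2\mu_1/200\le L\,|B(S_0)|+|N(S_0)|.$$

Thus $|N(S_0)|\ge L^2\mu_1/400$ or $|B(S_0)|\ge L\mu_1/400$. In the latter case, Lemma 5.2(a) gives $|N(S_0)|\ge\frac\gamma{40}L^2\sqrt{\mu_1}$. In both cases,

$$|N(S_0)|\ge4L^{2+1/50}. \tag{10}$$

*Step 3: growth.* Let $S\supset S_0$ with $\dim S\le L/8-2$. We claim that there is a point $z$ satisfying

$$|N(S+U_z)|\ge\Big(1+\frac{\gamma^2\mu_0}{12L}\Big)|N(S)|. \tag{11}$$

Let $X$ be the set of $\mu_0$-rich points in $N(S)\setminus B(S)$. By Step 1, Lemma 5.1 and (10), we have $|X|\ge|N(S)|/2$. For each $x\in X$, the space $S+U_x$ has dimension $\dim S+1$. Let $S_1,\dots,S_r$ be the distinct spaces of this form, and let

$$Q_k=B(S_k)\setminus B(S),\qquad Z_k=\bigcup\{F:u_F\in S_k\setminus S\}.$$

The sets $Q_k$ cover $X$. If an $S$-free block $F$ meets $Q_k$, then $S+\mathbb Ru_F=S_k$. Hence no $S$-free block meets two of the sets $Q_k$. Likewise, for $z\in Z_k$ we have $S_k\subset S+U_z$, and so $Q_k\subset B(S+U_z)\setminus B(S)$. We apply Lemma 5.2(b) with $S'=S+U_z$ and sum over $z$, to get

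$$\sum_{z\in A}\big(|N(S+U_z)|-|N(S)|\big)\ge\frac\gamma2\sum_{k=1}^r\varphi(|Q_k|)\,|Z_k|. \tag{12}$$

We have two lower bounds for $|Z_k|$. First, $Z_k$ contains $N(S_k)\setminus N(S)$, so that $|Z_k|\ge\frac\gamma2\varphi(|Q_k|)$ by Lemma 5.2(b). Second, $Q_k$ contains a $\mu_0$-rich point $x$, and $Z_k$ contains all $S$-free blocks through $x$. These blocks meet only in $x$, so that $|Z_k|\ge(L/2-1)\mu_0\ge L\mu_0/3$.

Using the first bound if $|Q_k|>L$ and the second if $|Q_k|\le L$, we find in both cases

$$\varphi(|Q_k|)\,|Z_k|\ge\frac\gamma3\,\mu_0L^2|Q_k|.$$

Therefore, the right hand side of (12) is at least $\frac{\gamma^2}{12}\mu_0L^2|N(S)|$. Since $|A|\le L^3$, this proves (11).

Each application of (11) increases the dimension by at most two. Starting from $S_0$, we can thus apply it $\lfloor L/32\rfloor$ times. The resulting space $S$ satisfies

$$n\ge|N(S)|\ge\Big(1+\frac{\gamma^2\mu_0}{12L}\Big)^{\lfloor L/32\rfloor}\ge\exp\Big(\frac{\gamma^2\ln^2L}{1000}\Big)>L^3,$$

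in contradiction to (6). All largeness conditions on $L$ were absolute. This proves Theorem 3.3, and hence Theorem 2.2. $\square$

## 6 Sampling along Shifted Lines

We finally pass from projections to samples. For bounded frequencies, the exceptional set can be taken to be closed, so that uniqueness persists under small changes of the offsets.

**Corollary 6.1.** *Let $M$, $L$ and $\mathbf v_1,\dots,\mathbf v_L$ be as in Theorem 2.2. Then there is a closed null set $\mathcal N'\subset\mathbb R^L$ with the following property. For every $\mathbf b\notin\mathcal N'$, two exponential sums of order at most $M$, with all frequency vectors in the disc $\|\mathbf y\|_2<\pi$, coincide if they agree on*

$$G=\{k\mathbf v_j+b_j\boldsymbol\eta_j:\ k=0,\dots,2M-1,\ j=1,\dots,L\}.$$

*Proof.* On $\ell_j$, the difference of two such sums has at most $2M$ frequencies, all in $(-\pi,\pi)$. If it vanishes at $\lambda=0,\dots,2M-1$, then it vanishes identically, since the corresponding Vandermonde matrix has full column rank. So two sums that agree on $G$ have equal projections.

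Let $\mathcal B$ be the set of offsets for which two different such sums have equal projections. By Theorem 2.2, $\mathcal B$ is a null set. It remains to show that its closure $\mathcal N'$ is a null set, too.

We normalize the coefficient vector of the difference to have norm one. Then the intersection of $\mathcal B$ with any open ball is a finite union of projections of bounded semianalytic sets, defined as in the proof of Lemma 3.1. Hence this intersection is subanalytic, and being null, it has dimension less than $L$. The closure of a subanalytic set is subanalytic of the same dimension [3], and the claim follows. $\square$

For $L=\lceil CM^{1/3}\rceil$, Corollary 6.1 uses $O(M^{4/3})$ samples, whereas [5, Corollary 3.1] uses $2M$ samples on each of $M+1$ lines. If the sampling set is not tied to prescribed directions, then smaller sets are known, see [6].

The complement of $\mathcal N'$ is open and dense, so the offsets may be taken rational and arbitrarily small. In particular, the $M$ equiangular lines through the origin fail to determine the sums in Corollary 6.1, but for large $M$, any $\lceil CM^{1/3}\rceil$ of them succeed after an arbitrarily small generic shift.
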